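\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}

\title{Training Many Classifiers under Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensitive dataset is usually used to train many models. Under pure $\eps$-differential privacy, the standard ways of training $k$ models need $k$ times as much data as training one. We show that this is wasteful for linear models that share their features. We run the objective perturbation method of Chaudhuri, Monteleoni and Sarwate $k$ times, and take the noise vectors from an off-diagonal block of a single Wishart matrix. The privacy costs of the noise terms then add in squares, with $\delta=0$, even if the problems are chosen adaptively. For smooth convex Lipschitz losses in $d\le1/\alpha$ dimensions, the number of records needed for excess empirical risk $\alpha$ falls from order $kd/(\alpha\eps)$ to order $(d\sqrt k+k\sqrt d)/(\alpha\eps)$. We determine the optimal number of records up to a universal constant for all $k$ and $d$, both for problems fixed in advance and for adaptive ones. The two answers agree in low dimension. In high dimension, adaptivity can cancel the entire saving. Finally, we show that no way of correlating the noise gives output perturbation a similar saving.
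\end{abstract}

\section{Introduction}

A hospital that holds measurements of its patients will want a predictor for each of many diagnoses. An analyst who has seen one regression will ask for another, with a different response, subpopulation or set of covariates. All of these models are computed from the same people, and a privacy guarantee has to cover them together.

Chaudhuri, Monteleoni and Sarwate \cite{CMS} gave two $\eps$-differentially private algorithms for a single empirical risk minimization (ERM) problem: output perturbation and objective perturbation. When they need several classifiers, in their tuning procedure, they train them on disjoint parts of the data, and they note how much data this consumes. The usual alternative is to divide $\eps$ among the runs. Either way, $k$ classifiers cost $k$ times as many records as one. Advanced composition \cite{DRV} reduces the factor to about $\sqrt k$, but gives up pure privacy.

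In this paper we ask how many records $k$ classifiers really need under pure privacy. Our starting point is a property of objective perturbation. A record with feature vector $x$ enters each optimality condition through a scalar multiple of $x$. Its effect on $k$ runs is therefore a $k\times d$ matrix of rank one, whatever the losses and labels are. Independent noise vectors protect against changes of every rank, which is much more than is needed.

Write $\alpha$ for the excess risk against linear predictors of norm at most one, and let
\begin{equation}\label{eq:dims}
d_1=\min\{d,\ 1/\alpha\},\qquad d_2=\min\{d,\ k/\alpha,\ 1/\alpha^2\}.
\end{equation}
Our contributions are the following.
\begin{itemize}
\item We show that a product of two Gaussian matrices, with inner dimension $k+d+1$, has a log-density that is $1$-Lipschitz in the nuclear norm. With this noise, objective perturbation obeys a square-root composition rule under pure privacy. The losses, regularizers and noise levels may all be chosen adaptively. The only change to the algorithm is in how the noise is drawn.
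\item For $k$ problems fixed in advance, we show that the optimal number of records is
\[
\Theta\Big(\sqrt{k\,d_1(k+d_1)}\,/\,(\alpha\eps)\Big).
\]
Composition gives $O(kd_1/(\alpha\eps))$, so the saving is of order $\sqrt{\min\{k,d_1\}}$. The lower bound holds for logistic regression with $k$ binary labels, and for output vectors of any norm.
\item For $k$ adaptively chosen problems, we show that the optimal number is
\[
\Theta\Big(\sqrt{k\,d_1(k+d_2)}\,/\,(\alpha\eps)\Big).
\]
Thus adaptivity is free when $d\le1/\alpha$. When $d\ge1/\alpha^2$ and $k\le1/\alpha$, it raises the cost from $\sqrt k/(\alpha^2\eps)$ to $k/(\alpha^2\eps)$.
\item We show that output perturbation, with any joint noise distribution, can require as much noise as $k$ independent runs with parameter $\eps/k$.
\end{itemize}

\subsection{Related Work}

For one convex problem, the order $d/(\alpha\eps)$ is optimal under pure privacy \cite{BST}. Kifer, Smith and Thakurta \cite{KST} extended objective perturbation to constraints and non-differentiable regularizers. Dimension-free bounds for linear and kernel models appear in \cite{CMS,JT,ABGMU,LPA}, and Section~\ref{sec:kernel} borrows from these papers the use of random projections and of smoothness to control noise. For $k$ problems, the best pure privacy bound we know of comes from combining such results with basic composition.

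Ullman \cite{Ull} answers exponentially many convex minimization queries under $(\eps,\delta)$-privacy. His running time is polynomial in the number of possible records, and his sample size grows with the logarithm of that number, which is at least $k$ when records carry $k$ labels. Fitzsimons \cite{Fit} recently obtained the conjectured square-root rate for a batch of statistical queries under pure privacy, with a mechanism that is not known to be efficient.

Shaping noise to the set of possible changes is the idea of the $K$-norm mechanism of Hardt and Talwar \cite{HT}, whose theory applies to a fixed batch of \emph{linear} losses. Awan and Slavkovi\'c \cite{AS} use $K$-norm noise within one run of objective perturbation, and d'Orsi and Novikov \cite{DN} use nuclear-norm noise to release a covariance matrix. Our noise has the same Lipschitz property as nuclear-norm noise, and it is sampled by one matrix product. Adding an entire Wishart matrix was proposed in \cite{JXZ,IS}. That does not give pure privacy, because the support of the output moves with the data, although it can give $(\eps,\delta)$-privacy \cite{She}. We observe that an off-diagonal block does not have this defect.

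Denisov et al.\ \cite{DMRST} showed that correlated noise drawn in advance can remain private against adaptive inputs, and Rogers et al.\ \cite{RRUV} studied adaptively chosen budgets. Bun, Steinke and Ullman \cite{BSU} separated fixed from adaptive queries for other query classes. Our lower bounds use group privacy in the manner of the packing arguments of \cite{HT}. The adaptive one is similar in spirit to attacks on linear sketches \cite{HW}, but applies to every private algorithm.

\section{Model}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The nuclear norm $\norm{\cdot}_*$ is the sum of the singular values. All functions are assumed jointly measurable in their arguments. As in \cite{CMS}, minimization and sampling are exact.

\subsection{Tasks}

A dataset is a list $\D=(z_1,\dots,z_n)$ of records. Record $z_i$ contains a feature vector $x_i\in\R^d$ with $\norm{x_i}\le1$, together with any other information, such as labels. A \emph{task} is a loss $\ell(u;z)$, where $u\in\R$ is the prediction. Its empirical risk at $f\in\R^d$ is
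\[
L(f)=\frac1n\sum_{i=1}^n\ell(f^Tx_i;z_i).
\]
We assume that $\ell$ is convex and differentiable in $u$, that $|\ell'|\le1$, and that $\ell'$ is $c$-Lipschitz. We also allow a task to have a closed proper convex regularizer $R:\R^d\to\R\cup\{\infty\}$ that does not depend on $\D$. Unless it is mentioned, $R=0$.

\subsection{Privacy model}

An \emph{analyst} poses $k$ tasks in turn and receives a vector $f_j\in\R^d$ after the $j$-th. The tasks are \emph{fixed} if they are all announced at the start, and \emph{adaptive} if each may depend on the earlier answers.

\begin{definition}[\cite{DMNS}]
An algorithm is $\eps$-differentially private if, for every analyst, all datasets $\D,\D'$ that differ in one record, and every measurable set $S$,
\[
\Pr{}_{\D}[(f_1,\dots,f_k)\in S]\le e^{\eps}\Pr{}_{\D'}[(f_1,\dots,f_k)\in S].
\]
\end{definition}

If the datasets differ in $q$ records, the same inequality holds with $e^{q\eps}$. This is called group privacy.

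\subsection{Sample complexity}

\begin{definition}
An algorithm is $\alpha$-accurate for fixed (respectively, adaptive) tasks if, for every dataset of size $n$, every such choice of $k$ tasks with $c\le1$, and every $j$,
\[
\E\Big[L_j(f_j)-\min_{\norm f\le1}L_j(f)\Big]\le\alpha .
\]
\end{definition}

Let $n_{\rm fix}$ and $n_{\rm ad}$ be the least $n$ for which an $\eps$-differentially private, $\alpha$-accurate algorithm exists in the two settings.

\begin{theorem}\label{thm:main}
For all $k,d\ge1$, $0<\eps\le1$ and $0<\alpha\le1/320$,
\[
n_{\rm fix}=\Theta\left(\frac{\sqrt{k\,d_1(k+d_1)}}{\alpha\eps}\right),\qquad
n_{\rm ad}=\Theta\left(\frac{\sqrt{k\,d_1(k+d_2)}}{\alpha\eps}\right),
\]
with universal constants. The upper bounds are attained by algorithms that solve one strongly convex problem per task.
\end{theorem}

The upper bounds are Corollary~\ref{cor:upper}, and the lower bounds are Theorem~\ref{thm:lower}.

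\section{Privacy-preserving ERM for many tasks}

\subsection{Objective perturbation with shared noise}

Algorithm~\ref{alg} keeps one secret Gaussian matrix and multiplies it by a fresh Gaussian vector for each task.

\begin{algorithm}[h]
\caption{Objective perturbation with Wishart block noise}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} Data $\D$, number of tasks $k$.
\STATE \textbf{Outputs:} Predictors $f_1,\dots,f_k$.
\STATE Let $m=k+d+1$. Draw $G\in\R^{d\times m}$ with independent $N(0,1)$ entries, and keep it secret.
\FOR{$j=1,\dots,k$}
\STATE Receive a task $(\ell_j,R_j)$ with constant $c_j$, and parameters $\Lambda_j,\sigma_j>0$.
\STATE Draw $a_j\sim N(0,I_m)$ and set $b_j=Ga_j$.
\STATE Release $f_j=\argmin_f\ L_j(f)+R_j(f)+\frac{\Lambda_j}2\norm f^2+\frac{\sigma_j}n\,b_j^Tf$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each $b_j$ has covariance $(k+d+1)I$. The noise of \cite{CMS}, with density proportional to $e^{-\norm b}$, has covariance $(d+1)I$. So for $k\le d$ the two are of about the same size.

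\subsection{Privacy guarantees}

For later use we allow a general bound $X$ on the feature norms.

\begin{theorem}\label{thm:priv}
Suppose that all feature vectors have norm at most $X$, and that for every sequence of answers the parameters satisfy
\begin{equation}\label{eq:budget}
2X\Big(\sum_{j=1}^k\sigma_j^{-2}\Big)^{1/2}+\sum_{j=1}^k\log\Big(1+\frac{c_jX^2}{n\Lambda_j}\Big)\le\eps .
\end{equation}
Then Algorithm~\ref{alg} is $\eps$-differentially private for adaptive tasks.
\end{theorem}

With independent noise as in \cite{CMS}, the first term would be $2X\sum_j\sigma_j^{-1}$. The second term is the Jacobian correction introduced there. It still adds linearly, but for $c_j\le1$ it will not affect the order of the sample size.

\begin{proof}
By conditioning on the analyst's coins we may assume that the analyst is deterministic. We change variables so that the noise becomes an explicit function of the output.

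Consider one round and drop the index $j$. Let $\prox(u)=\argmin_f R(f)+\frac\Lambda2\norm{f-u}^2$, and define
\[
T_\D(u)=-\frac1\sigma\Big(n\Lambda u+\sum_i\ell'\big(x_i^T\prox(u);z_i\big)x_i\Big).
\]
Given $b$ and the corresponding minimizer $f$, put $u=-(\nabla L(f)+\sigma b/n)/\Lambda$. The optimality condition says that $\Lambda(u-f)\in\partial R(f)$. Hence $f=\prox(u)$ and $T_\D(u)=b$. Conversely, if $T_\D(u)=b$, then $\prox(u)$ satisfies the optimality condition. It therefore equals $f$, and this determines $u$. So $T_\D$ is a Lipschitz bijection of $\R^d$. Since $f_j=\prox_j(u_j)$, it suffices to prove that $(u_1,\dots,u_k)$ is private.

Let $p$ be the density of the $k\times d$ matrix with rows $b_1,\dots,b_k$. The map $T_{\D,j}$ depends on the past only through $u_1,\dots,u_{j-1}$. Apply the change of variables formula for injective Lipschitz maps to $b_k$, then to $b_{k-1}$, and so on. This shows that $(u_1,\dots,u_k)$ has density
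\begin{equation}\label{eq:density}
p\big(T_{\D,1}(u_1),\dots,T_{\D,k}(u_k)\big)\prod_{j=1}^k|\det\nabla T_{\D,j}(u_j)|.
\end{equation}
Now fix $(u_1,\dots,u_k)$. This fixes all the tasks, in the same way for $\D$ and $\D'$. Let $x,x'$ be the features of the records in which the datasets differ.

The arguments of $p$ under the two datasets differ by a matrix $rx^T-r'x'^T$ with $|r_j|,|r'_j|\le1/\sigma_j$. Its nuclear norm is at most the first term of \eqref{eq:budget}. By Lemma~\ref{lem:wishart} below, so is the change in $\log p$.

It remains to compare the determinants. The map $\prox$ is the $1$-Lipschitz gradient of a convex function. So at almost every $u$ it has a symmetric derivative $P$ with $0\preceq P\preceq I$, and each function $\ell'(x_i^T\prox(\cdot);z_i)$ is differentiable too. The difference quotients of $\ell'$ lie in $[0,c]$, so the gradient of that function is $h_iPx_i$ for some $h_i\in[0,c]$. Therefore
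\[
\sigma^d|\det\nabla T_\D(u)|=\det\Big(n\Lambda I+\sum_ih_iP^{1/2}x_ix_i^TP^{1/2}\Big).
\]
Let $H\succeq n\Lambda I$ be the matrix on the right with only the $n-1$ common records included. By the formula for a rank-one update, the determinant lies between $\det H$ and $(1+cX^2/(n\Lambda))\det H$ for both datasets. So the logarithm of the product in \eqref{eq:density} changes by at most the second term of \eqref{eq:budget}.
\end{proof}

The proof rests on the following property of the noise.

\begin{lemma}\label{lem:wishart}
Let $A\in\R^{k\times m}$ and $G\in\R^{d\times m}$ have independent $N(0,1)$ entries, where $m=k+d+1$. Then $AG^T$ has a positive density $p$ such that
\[
|\log p(Z+\Delta)-\log p(Z)|\le\norm\Delta_*\qquad\text{for all }Z,\Delta\in\R^{k\times d}.
\]
\end{lemma}

\begin{proof}
The matrix $AG^T$ is the upper right block of the Wishart matrix $W=\binom AG\binom AG^T$, which has order $k+d$ and $m$ degrees of freedom. The exponent of $\det W$ in the Wishart density is $(m-k-d-1)/2=0$. So that density is $w(W)\propto e^{-\tr W/2}\,\mathbf 1[W\succ0]$.

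Take a singular value decomposition $\Delta=USV^T$, and let
\[
M=\begin{pmatrix}USU^T&\Delta\\ \Delta^T&VSV^T\end{pmatrix}=\binom UV S\binom UV^T .
\]
Then $M\succeq0$ and $\tr M=2\norm\Delta_*$. Adding $M$ preserves positive definiteness, so $w(W+M)\ge e^{-\norm\Delta_*}w(W)$ for every symmetric $W$. Integrating out the two diagonal blocks gives $p(Z+\Delta)\ge e^{-\norm\Delta_*}p(Z)$ for all $Z$ and $\Delta$. The same inequality for $-\Delta$ gives the other direction. Since $p$ is positive and finite somewhere, it is so everywhere.
\end{proof}

\textbf{Remark:} This noise is nearly the smallest with the property in Lemma~\ref{lem:wishart}. For any such density and any $t>1$, Jensen's inequality gives $1=\int t^{kd}p(tZ)\,dZ\ge t^{kd}e^{-(t-1)\E\norm Z_*}$. Letting $t\downarrow1$ shows $\E\norm Z_*\ge kd$. As $\norm Z_*^2\le\min\{k,d\}\norm Z^2$, the mean square of an entry is at least $\max\{k,d\}$ on average. Ours is $k+d+1$.

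\subsection{Application to classification}

Logistic regression has $c=1/4$, and the Huber support vector machine of \cite{CMS} with parameter $h$ has $c=1/(2h)$. Each task may use its own label, and may select a subpopulation by giving the other records zero loss. The regularizer $R_j$ can impose an $\ell_1$ penalty or restrict $f_j$ to a subset of the coordinates.

If both methods spend the same budget on their noise terms, the standard deviation of the noise in Algorithm~\ref{alg} is smaller than in $k$ independent runs by the factor $\sqrt{k(d+1)/(k+d+1)}$. For $k=100$ tasks on the $105$-dimensional \texttt{Adult} features used in \cite{CMS}, this factor exceeds $7$.

\section{Performance in low dimension}

\begin{theorem}\label{thm:low}
Let $B>0$ and suppose $c_j\le c$ for all $j$. Run Algorithm~\ref{alg} with $\sigma_j=4\sqrt k/\eps$ and $\Lambda_j=\alpha/(2B^2)$. If
\[
n\ge\max\left\{\frac{8B\sqrt{kd(k+d+1)}}{\alpha\eps},\ \frac{4ckB^2}{\alpha\eps}\right\},
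\]
then the algorithm is $\eps$-differentially private, and for adaptive tasks and every $j$,
\[
\E\Big[(L_j+R_j)(f_j)-\min_{\norm f\le B}(L_j+R_j)(f)\Big]\le\alpha .
\]
\end{theorem}

\begin{proof}
Each term of \eqref{eq:budget} is at most $\eps/2$, which gives privacy. Put $\xi=\sigma_jb_j/(n\Lambda_j)$. Completing the square shows that $f_j$ minimizes $(L_j+R_j)(f)+\frac{\Lambda_j}2\norm{f+\xi}^2$. So for every $f$ with $\norm f\le B$,
\[
(L_j+R_j)(f_j)-(L_j+R_j)(f)\le\frac{\Lambda_j}2\norm{f+\xi}^2\le\Lambda_jB^2+\Lambda_j\norm\xi^2 .
\]
The right side does not depend on the task. Its first term is $\alpha/2$. Since $\E\norm{b_j}^2=dm$, its second term has mean at most $\alpha/2$.
\end{proof}

The hinge loss is within $h/4$ of the Huber loss. Taking $h=\alpha$ gives excess hinge risk $O(\alpha)$, with $2kB^2/(\alpha^2\eps)$ as the second term of the maximum.

\section{High dimensions and kernel methods}\label{sec:kernel}

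In this section $c\le1$, $R_j=0$, and $\alpha\le1$.

\subsection{A reduction to the low-dimensional case}

Draw $\Pi\in\R^{D\times d}$ with independent $N(0,1/D)$ entries. Let $v_i$ be the point nearest to $\Pi x_i$ in the ball of radius $2$. Run Algorithm~\ref{alg} in $\R^D$ on the features $v_i$, obtaining $w_j$, and release $f_j=\Pi^Tw_j$. Since $\Pi$ is independent of the data, Theorem~\ref{thm:priv} applies with $X=2$. By \emph{no projection} we mean $\Pi=I$ and $D=d$.

\subsection{Accuracy guarantees}

\begin{theorem}\label{thm:high}
Let $\eta=\alpha/32$, $\Lambda_j=\eta$ and $\sigma_j=8\sqrt k/\eps$, and suppose
\[
n\ge\frac{8\sqrt{k(k+D+1)}}{\eta^{3/2}\eps}.
\]
Then the algorithm above is $\eps$-differentially private. It is $\alpha$-accurate
\begin{enumerate}
\item[(a)] for adaptive tasks, with no projection;
\item[(b)] for fixed tasks, with $D=\lceil1/\eta\rceil$;
\item[(c)] for adaptive tasks, with $D=\lceil1/\eta^2\rceil$.
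\end{enumerate}
\end{theorem}

\begin{proof}
We have $n\ge8k/(\eta\eps)$, so each term of \eqref{eq:budget} is at most $\eps/2$. Let $f^*$ minimize $L_j$ over the unit ball. Lemma~\ref{lem:train} below bounds the expected excess risk by
\begin{equation}\label{eq:approx}
\E\big[L_j(\Pi^Tw^*)-L_j(f^*)+\eta\norm{w^*}^2\big]+6\eta
\end{equation}
for any $w^*$ determined by $\D$, $\Pi$ and the $j$-th task.

For (a), take $w^*=f^*$. Then \eqref{eq:approx} is at most $7\eta$.

For (b), take $w^*=\Pi f^*$. Since $f^*$ is independent of $\Pi$, we have $\E\norm{w^*}^2\le1$, and $x_i^T\Pi^T\Pi f^*$ has mean $x_i^Tf^*$ and variance at most $2/D$. By smoothness, $\E L_j(\Pi^Tw^*)\le L_j(f^*)+1/D$. So \eqref{eq:approx} is at most $8\eta$.

For (c), take $w^*$ from Lemma~\ref{lem:uniform} on the event described there, and $w^*=0$ otherwise. The loss is $1$-Lipschitz, so \eqref{eq:approx} is at most $4\eta+e^{-D/32}+16\eta+6\eta\le27\eta$. Here we used $e^{-D/32}\le32\eta^2\le\eta$.
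\end{proof}

\begin{lemma}\label{lem:train}
In each case of Theorem~\ref{thm:high}, if $w^*$ is determined by $\D$, $\Pi$ and the $j$-th task, then
\[
\E\big[L_j(f_j)-L_j(\Pi^Tw^*)\big]\le\eta\,\E\norm{w^*}^2+6\eta .
\]
\end{lemma}

\begin{proof}
Let $\tilde L$ be the risk of the $j$-th task with features $v_i$, and let $\gamma=\frac1n\sum_i(\norm{\Pi x_i}-2)_+$. Then $|\tilde L(w)-L_j(\Pi^Tw)|\le\gamma\norm w$ for all $w$. With no projection, $\gamma=0$. Otherwise $D\ge1/\eta$, and Gaussian concentration gives
\[
\E\gamma^2\le\int_0^\infty2u\,e^{-D(1+u)^2/2}\,du\le\frac2{D^2}.
\]
Put $\xi=\sigma_jb_j/(n\eta)$. It is independent of $\Pi$, and $\E\xi\xi^T\preceq\eta I$ by the assumption on $n$. The vector $w_j$ minimizes $\tilde L(w)+\frac\eta2\norm{w+\xi}^2$. Comparing it with $w^*-\xi$, we get
\begin{align*}
L_j(f_j)&\le\tilde L(w_j)+\gamma\norm{w_j+\xi}+\gamma\norm\xi\\
&\le\tilde L(w_j)+\frac\eta2\norm{w_j+\xi}^2+\frac{\gamma^2}{2\eta}+\gamma\norm\xi\\
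&\le\tilde L(w^*-\xi)+\frac\eta2\norm{w^*}^2+\frac{\gamma^2}{2\eta}+\gamma\norm\xi .
\end{align*}
Because $a_j$ is fresh, $\xi$ has mean zero given $\Pi$, $G$ and the $j$-th task. Smoothness therefore gives
\[
\E\big[\tilde L(w^*-\xi)-\tilde L(w^*)\big]\le\frac1{2n}\sum_i\E(v_i^T\xi)^2\le2\eta .
\]
Moreover, $\tilde L(w^*)\le L_j(\Pi^Tw^*)+\frac\eta2\norm{w^*}^2+\frac{\gamma^2}{2\eta}$. Finally $\E\gamma^2/\eta\le2\eta$, and $\E\gamma\norm\xi\le(\eta D\,\E\gamma^2)^{1/2}\le2\eta$. Adding these bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:uniform}
Let $D\ge3$. With probability at least $1-e^{-D/32}$, for every $f$ with $\norm f\le1$ there is a $w$ with $\norm w\le4$ and $\frac1n\sum_i|x_i^T(f-\Pi^Tw)|\le4/\sqrt D$.
\end{lemma}

\begin{proof}
We use Gordon's theorem \cite{Gor}: if $S$ is a closed subset of the unit sphere and $g$ is a standard Gaussian vector, then with probability at least $1-e^{-t^2/2}$,
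\[
\sqrt D\min_{y\in S}\norm{\Pi y}\ge\sqrt{D-1}-\E\max_{y\in S}g^Ty-t .
\]
Let $\Sigma=\frac1n\sum_ix_ix_i^T$, and let $S$ consist of the unit vectors of the form $\Sigma^{1/2}u$ with $\norm u\le\sqrt D/4$. Since $\tr\Sigma\le1$, the expectation above is at most $\sqrt D/4$. Taking $t=\sqrt D/4$, we get $\norm{\Pi y}\ge1/4$ for all $y\in S$ with the stated probability. On this event, by the minimax theorem,
\[
\min_{\norm w\le4}\norm{\Sigma^{1/2}(f-\Pi^Tw)}\le\max_{\norm u\le1}\Big(\norm{\Sigma^{1/2}u}-4\norm{\Pi\Sigma^{1/2}u}\Big)\le\frac4{\sqrt D}.
\]
For the last step, note that if $\norm{\Sigma^{1/2}u}>4/\sqrt D$, then the normalization of $\Sigma^{1/2}u$ lies in $S$, so the difference is at most $0$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{corollary}\label{cor:upper}
The upper bounds of Theorem~\ref{thm:main} hold.
\end{corollary}

\begin{proof}
If $d\le1/\alpha$, then $d_1=d_2=d$, and we use Theorem~\ref{thm:low} with $B=c=1$. Otherwise $d_1=1/\alpha$. For fixed tasks we use Theorem~\ref{thm:high}(b). For adaptive tasks we use (a) if $d_2=d$, and (c) if $d_2=1/\alpha^2$. If $d_2=k/\alpha$, we answer each task by a separate run of (b), with a fresh projection and privacy parameter $\eps/k$. This takes $O(k/(\alpha^2\eps))$ records, as required.
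\end{proof}

\textbf{Remark:} Parts (b) and (c) do not involve $d$. They hold in a reproducing kernel Hilbert space if the rows of $\sqrt D\,\Pi$ are independent Gaussian processes whose covariance is the kernel, as in \cite{LPA}.

\subsection{Generalization performance}

\begin{corollary}
Suppose that the tasks are fixed and the records are i.i.d. In Theorem~\ref{thm:high}, the expected population risk of each $f_j$ exceeds that of any $f$ with $\norm f\le1$ by at most $\alpha+128/(n\alpha)$.
\end{corollary}

\begin{proof}
Condition on $\Pi$ and the noise. By strong convexity, replacing one record moves $w_j$ by at most $4/(n\eta)$ (Lemma 1 of \cite{CMS}). The loss at a record with feature $x$ then changes by at most $4\norm{\Pi x}/(n\eta)$, and $\E\norm{\Pi x}\le1$. Exchanging a training record with a fresh one, as in \cite{BE}, shows that the expected population risk exceeds the expected empirical risk by at most $4/(n\eta)$. Now apply Theorem~\ref{thm:high}.
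\end{proof}

So generalization costs $O(1/\alpha^2)$ additional records, whatever $k$ is.

\section{Lower bounds}

\subsection{Arbitrary algorithms}

We use the logistic loss, written as
\[
\ell(u;y)=\log2+\log\cosh(u/2)-yu/2,\qquad y\in[-1,1].
\]
For $y=\pm1$ this equals $\log(1+e^{-yu})$. The bound for fixed tasks uses only labels $\pm1$. The adaptive analyst also uses fractional labels. A \emph{null} record is one with $x=0$.

\begin{theorem}\label{thm:lower}
Let $\eps\le1$ and $\alpha\le1/320$, and let an $\eps$-differentially private algorithm be $\alpha$-accurate on datasets of size $n$. Then $n=\Omega(\sqrt{kd_1(k+d_1)}/(\alpha\eps))$ for fixed tasks, and $n=\Omega(\sqrt{kd_1(k+d_2)}/(\alpha\eps))$ for adaptive tasks.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:two}
n\ge1/(8\alpha\eps).
\end{equation}
Let $y$ be a random sign. Take $q=\min\{n,\lfloor1/\eps\rfloor\}$ records with feature $e_1$ and all labels equal to $y$, and let the other records be null. By group privacy, the posterior probability that $y=1$ lies between $1/(1+e)$ and $e/(1+e)$. The expected logistic loss on each of the $q$ records is at least the posterior entropy, which exceeds $0.58$. The predictor $ye_1$ has loss below $0.32$ on them. So $\alpha\ge q/(4n)$. This forces $q<n$, hence $q\ge1/(2\eps)$, and \eqref{eq:two} follows.

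\emph{Fixed tasks.} Apply Lemma~\ref{lem:lower} below with $\rho=k$ and $D=\min\{d,\lfloor1/(64\alpha)\rfloor\}\ge d_1/128$. Its conditions hold by \eqref{eq:two}. With $\kappa=\min\{k,D\}$, it gives
\[
10\alpha n\eps\sqrt\kappa+2\kappa\ge kD/1100 .
\]
If $\max\{k,D\}\ge4400$, then $2\kappa\le kD/2200$. So $n\ge\sqrt{kD\max\{k,D\}}/(22000\,\alpha\eps)$, as claimed. Otherwise $k$ and $d_1$ are bounded by constants, and \eqref{eq:two} suffices.

\emph{Adaptive tasks.} The bound for fixed tasks applies here too, so it remains to prove $n=\Omega(\sqrt{kd_1d_2}/(\alpha\eps))$. That bound also gives $n\ge C_1k/\alpha\ge C_1d_2$ for a universal $C_1>0$. Let $D=\lfloor d_2\min\{C_1/8,\,1/6400\}\rfloor$. If $D<8800\,d_1$, then $d_2=O(d_1)$ and we are done.

Otherwise $d_1=1/\alpha$ and $8800/\alpha\le D\le k/\alpha$. Take $\rho=\lceil k/(\alpha D)\rceil$, so that $\rho\le k$ and $\rho\le2k/(\alpha D)$. Lemma~\ref{lem:lower} gives
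\[
10\alpha n\eps\sqrt\rho+2\rho\ge k/(1100\,\alpha).
\]
The term $2\rho$ is at most half of the right side. Hence $n=\Omega(k/(\alpha^2\eps\sqrt\rho))=\Omega(\sqrt{kD/\alpha}/(\alpha\eps))$.
\end{proof}

The next lemma hides a sign matrix in a small number of records. An accurate predictor must reveal something about one row of that matrix. An adaptive analyst can then subtract what has been revealed and ask about the same row again.

\begin{lemma}\label{lem:lower}
In the setting of Theorem~\ref{thm:lower}, let $\rho$ and $D$ be integers with $1\le\rho\le k$ and $1\le D\le\min\{d,\ n/8,\ (80\alpha)^{-2}\}$. For fixed tasks, assume $\rho=k$. Put $\kappa=\min\{\rho,D\}$. Then
\[
Q:=\eps\,(10\alpha n\sqrt\kappa+2\kappa)\ \ge\ \min\{\rho D,\ k/\alpha\}/1100 .
\]
\end{lemma}

\begin{proof}
We use only the first $D$ coordinates. Let $V$ be uniform on $\{\pm1\}^{\rho\times D}$, with rows $V_l$. Put $A=10\alpha n$ and $t=A/\sqrt D$.

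\emph{Signal records.} We write $tV=\sum_hr_hu_h^T$, with $r_h\in\{\pm1\}^\rho$ and at most $2\kappa$ terms, in such a way that
\begin{equation}\label{eq:decomp}
\sum_h\norm{u_h}\le A\sqrt\kappa,\qquad\E\sum_h\frac{|u_h^TV_l|}{\sqrt D}\le\sqrt2\,A\quad\text{for every }l.
\end{equation}
If $\rho>D$, let $r_h$ be the $h$-th column of $V$ and let $u_h=te_h$. Both bounds are then immediate.

If $\rho\le D$, let $H$ be the power of two in $[\rho,2\rho)$. Let $r_1,\dots,r_H$ be the rows of a Hadamard matrix of order $H$, restricted to $\rho$ columns, so that $\sum_hr_hr_h^T=HI$. Put $u_h=tV^Tr_h/H$. By the Cauchy--Schwarz inequality, $\sum_h\norm{u_h}\le t\norm V=A\sqrt\rho$ and $\sum_h|u_h^TV_l|\le t\norm{VV_l}$. Since $\E\norm{VV_l}^2=D^2+(\rho-1)D\le2D^2$, we obtain \eqref{eq:decomp}.

For each $h$ with $u_h\ne0$, the dataset contains $\lceil\norm{u_h}\rceil$ records with feature $u_h/\lceil\norm{u_h}\rceil$ and label vector $r_h$. There are at most $A\sqrt\kappa+2\kappa=Q/\eps$ of these records, and $Q/\eps\le n/8+n/4$.

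\emph{Background records.} Let $N=2\lfloor n/(4D)\rfloor$, so that $n/4\le ND\le n/2$. Define $\beta\in(0,1]$ by $N\beta^2=\min\{N,A/2\}$. For each $i\le D$, the dataset contains $N$ background records with feature $\beta e_i$. The remaining records are null. We claim that
\begin{equation}\label{eq:room}
2t\le N\beta .
\end{equation}
If $\beta=1$, this follows from $N\ge n/(4D)$ and $\sqrt D\le1/(80\alpha)$. Otherwise it is equivalent to $ND\ge8A$, which follows from $\alpha\le1/320$.

\emph{The analyst.} There are $\lfloor k/\rho\rfloor$ phases of $\rho$ tasks each, for a total of at least $k/2$ tasks. Let $M^\tau\in[-1,1]^{\rho\times D}$ be the conditional mean of $V$ given the answers in phases $1,\dots,\tau$, with $M^0=0$. In task $l$ of phase $\tau$, a signal record has the $l$-th entry of its label vector as its label. A background record with feature $\beta e_i$ has label $-tM^{\tau-1}_{li}/(N\beta)$, which lies in $[-1,1]$ by \eqref{eq:room}. This defines the analyst recursively, as a function of the answers alone.

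If $\rho=k$, there is only one phase and the background labels are $0$. The same risks arise if we label half of each group of $N$ records $+1$ and the other half $-1$. The tasks are then $k$ fixed logistic regressions with binary labels.

Replacing the signal records by null records gives a dataset that does not depend on $V$. So group privacy and Lemma~\ref{lem:info} below give
\begin{equation}\label{eq:info}
\E\norm{M^\tau}^2\le2Q\quad\text{for every }\tau .
\end{equation}

\emph{The gain of the algorithm.} For task $l$ of phase $\tau$, define the gain of a predictor $f$ as $\Gamma(f)=n(\log2-L(f))$. Then
\[
\Gamma(f)=\frac t2(V_l-M_l^{\tau-1})^Tf-N\sum_{i=1}^D\log\cosh\frac{\beta f_i}2-\sum_{\text{signal }x}\log\cosh\frac{f^Tx}2 .
\]
Let $f$ be the algorithm's answer. Drop the last sum, which is nonnegative, and condition on the answers up to the end of phase $\tau$. This replaces $V_l$ by $M^\tau_l$. For $|a|\le1$ we have
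\[
\sup_z\,(az-\log\cosh z)=\tfrac12(1+a)\log(1+a)+\tfrac12(1-a)\log(1-a)\le a^2 .
\]
We apply this in each coordinate with $a=t(M^\tau_{li}-M^{\tau-1}_{li})/(N\beta)$, which \eqref{eq:room} permits. It follows that
\[
\E\,\Gamma(f)\le\frac{t^2}{N\beta^2}\,\E\norm{M_l^\tau-M_l^{\tau-1}}^2 .
\]
The sequence $M^\tau$ is a martingale, so its increments are orthogonal. By \eqref{eq:info}, the expected gains of all the tasks sum to at most $2Qt^2/(N\beta^2)$. Also $DN\beta^2\ge\min\{n/4,\,AD/2\}\ge A\min\{D,1/\alpha\}/40$. So the average expected gain per task is at most
\begin{equation}\label{eq:alggain}
\frac{160\,QA}{k\min\{D,1/\alpha\}} .
\end{equation}

\emph{The gain of a unit vector.} Now take $f=V_l/\sqrt D$. The linear term of $\Gamma(f)$ has mean $\frac A2(1-\E\norm{M_l^{\tau-1}}^2/D)$. For the other two terms we use $\log\cosh(u/2)\le u^2/8$. The background sum contributes at most $N\beta^2/8\le A/16$. Since $|f^Tx|\le1$, the signal sum is at most $\frac18\sum_h|u_h^Tf|$, which has mean at most $\sqrt2A/8$ by \eqref{eq:decomp}. Using \eqref{eq:info}, the average expected gain is therefore at least
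\begin{equation}\label{eq:compgain}
\Big(\frac12-\frac1{16}-\frac{\sqrt2}8\Big)A-\frac{QA}{\rho D}\ \ge\ \frac A4-\frac{QA}{\rho D}.
\end{equation}

By accuracy, \eqref{eq:compgain} exceeds \eqref{eq:alggain} by at most $\alpha n=A/10$. Since $\rho\le k$, this gives $3/20\le161\,Q/\min\{\rho D,k/\alpha\}$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:info}
Let $V$ be a vector of independent uniform signs. Suppose that a random variable $Y$ and a probability measure $\mu$ satisfy $\Pr[Y\in S\mid V]\le e^Q\mu(S)$ for all $S$. Then $M(Y)=\E[V\mid Y]$ satisfies $\E\norm{M(Y)}^2\le2Q$.
\end{lemma}

\begin{proof}
For a fixed vector $a$ we have $\E e^{V^Ta-\norm a^2/2}\le1$. Hence $\E e^{V^TM(Y)-\norm{M(Y)}^2/2}\le e^Q$. Now apply Jensen's inequality and the identity $\E\,V^TM(Y)=\E\norm{M(Y)}^2$.
\end{proof}

\subsection{Output perturbation}

One record changes the $k$ gradients by a matrix of rank one. It can change the $k$ minimizers by a matrix of full rank, because each task has its own Hessian. We show that this prevents any saving for output perturbation.

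Consider $k$ logistic regressions in which each label is $+1$, $-1$ or missing, and a missing label has zero loss. Let $F(\D)$ be the $k\times d$ matrix whose $j$-th row minimizes $L_j(f)+\frac\Lambda2\norm f^2$.

\begin{theorem}\label{thm:output}
Suppose $1/n\le\Lambda\le1/(9k)$ and $\eps\le k(d-1)/16$. Let $Z$ be any random matrix whose distribution does not depend on $\D$. If $F(\D)+Z$ is $\eps$-differentially private, then
\[
\Big(\frac1k\,\E\norm Z^2\Big)^{1/2}\ge\frac{k(d-1)}{384\,n\Lambda\eps}.
\]
\end{theorem}

For $k$ independent runs of output perturbation \cite{CMS} with parameter $\eps/k$, the left side is $2k\sqrt{d(d+1)}/(n\Lambda\eps)$, which is of the same order.

\begin{proof}
Put $\lambda=n\Lambda\ge1$ and $N=\lceil3\lambda\rceil$. Let $V$ be a matrix whose rows $v_j$ are unit vectors orthogonal to $e_d$, and let $u_j=(e_d-v_j)/\sqrt2$. For each $j$, take $2N$ records with feature $u_j$. Half of them have $j$-th label $+1$, half have $j$-th label $-1$, and their other labels are missing. Since $2Nk\le8k\lambda<n$, we can complete the dataset with at least one null record. By symmetry, $F=0$ on this dataset.

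Replace one null record by a record with feature $e_d$ and all labels $+1$. The new $j$-th minimizer $f$ satisfies
\[
\lambda f+N\tanh(z/2)\,u_j=\pi e_d,\qquad\text{where }z=u_j^Tf,\quad\pi=\frac1{1+\exp(e_d^Tf)}.
\]
Strong convexity gives $\norm f\le1/(2\lambda)\le1/2$, so $\pi\ge1/3$. The inner product with $u_j$ gives $\lambda z+N\tanh(z/2)=\pi/\sqrt2$. Hence $0<z\le1/2$ and $N\tanh(z/2)\ge Nz/3\ge\lambda z$, so that $N\tanh(z/2)\ge\pi/(2\sqrt2)$. The inner product with $v_j$ now gives $v_j^Tf\ge1/(12\lambda)$. Thus $f=ae_d+bv_j$ with $b\ge1/(12\lambda)$. By rotational symmetry, $a$ and $b$ do not depend on $j$ or $V$.

Apply privacy to this pair of datasets, once for $V$ and once for $-V$. It follows that the laws of $Z$ and $Z+2bV$ are within a factor $e^{2\eps}$. By translation, the laws of $Z$ and $Y=Z+2hbV$ are within a factor $e^{2h\eps}$ for every integer $h\ge1$.

Let $P=k(d-1)$ and $h=\lfloor P/(16\eps)\rfloor\ge P/(32\eps)$. Take $V=S/\sqrt{d-1}$, where $S$ has independent uniform signs in its first $d-1$ columns and zeros in its last. Lemma~\ref{lem:info} gives $\E\norm{\E[S\mid Y]}^2\le4h\eps\le P/4$. So every estimator of $S$ from $Y$ has mean squared error at least $3P/4$. The estimator $\sqrt{d-1}\,Y/(2hb)$ has mean squared error $(d-1)\E\norm Z^2/(4h^2b^2)$. Therefore $\E\norm Z^2\ge3kh^2b^2$, which proves the theorem.
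\end{proof}

\section{Discussion and Conclusions}

We have determined how many records are needed to solve $k$ smooth linear ERM problems under pure differential privacy. In low dimension, the first $d$ classifiers together cost about $\sqrt d$ times as much as one. Beyond that, each classifier costs about $\sqrt d/(\alpha\eps)$ records, compared with $d/(\alpha\eps)$ when it is trained alone. Objective perturbation attains these bounds once its noise vectors share a Gaussian matrix, while output perturbation gains nothing from correlated noise. This gives a new reason for the preference for objective perturbation expressed in \cite{CMS}.

Our bounds are tight for empirical risk and linear predictors, with the smoothness and the norm of the comparison predictor held constant. We have not determined the best dependence on those two parameters. In particular, our bound for the hinge loss contains a term of order $k/(\alpha^2\eps)$, which comes from adding the Jacobian corrections. We do not know whether an efficient algorithm can avoid it when $\alpha$ is small.

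A second question concerns records with a single label, where only the loss changes from task to task. Our upper bounds apply to that case, but our lower bounds use records with many labels, so further savings may be possible when $k$ is much larger than $d$.

\end{document}
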